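# POINT RELAXATION WITH WEIGHTS ABOVE TWO FOR NEARLY SINGULAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point relaxation violates the kernel decomposition assumption on which robust subspace correction methods for nearly singular systems are built. We determine what this costs when the order of the unknowns is free and the relaxation weights may vary up to a bound $\bar\omega$. We treat the lowest order $H(\mathrm{grad})$, $H(\mathrm{curl})$ and $H(\mathrm{div})$ systems with parameter $0<\epsilon\le1$ and natural boundary conditions, on regularly refined meshes of a convex polyhedron. For $\bar\omega\ge\omega_0$, with $\omega_0>2$ fixed, the least number of point relaxations that halves the energy norm of every error is of exact order $N+\dim\mathcal N\,\log(1/(\epsilon h^2))/\log\bar\omega$. Here $N$ is the number of unknowns and $\mathcal N$ is the kernel of the singular part. With weights up to $1/(\epsilon h^2)$, point relaxation on the finest mesh alone therefore has linear complexity, uniformly in $\epsilon$. With weights at most two, the $H(\mathrm{curl})$ and $H(\mathrm{div})$ systems need at least of order $N/(h\sqrt\epsilon)$ relaxations. Our orderings and weights depend on the matrix, and the constants are large.

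*Keywords*: Nearly singular problems; subspace corrections; over-relaxation; multigrid; complexity.

AMS Subject Classification: 65F10, 65N22, 65N55, 65Y20

## 1. Introduction

We study point relaxation for the system

$$Au=(A_0+\epsilon A_1)u=f,\qquad 0<\epsilon\le1,\tag{1.1}$$

on a real Hilbert space $V$ of dimension $N$. Both operators are symmetric, $A_1$ is positive definite, and $A_0$ is positive semi-definite with null space $\mathcal N$. Lee, Wu, Xu and Zikatanov (Ref. 8) proved that successive subspace correction for a splitting $V=\sum_iU_i$, with uniformly contractive local solvers, converges uniformly in $\epsilon$ provided that

**(A1)** $\quad\mathcal N=\sum_i(U_i\cap\mathcal N)$.

They regard the failure of point smoothers in $H(\mathrm{curl})$ and $H(\mathrm{div})$ as showing that (A1) is also necessary. Their algorithm, however, is defined for any invertible local solvers, including those which increase the energy. We ask whether (A1) is still needed when such steps are admitted, and how much it costs to do without it.

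The introductory example of Ref. 8 shows that the answer can change. Let

$$A=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{pmatrix}+\epsilon I.\tag{1.2}$$

Relax the unknowns in the order $1,3,2,1,3$, with weight one except in the middle step, where the weight is $1+s$ with $s=2/(3\epsilon+\epsilon^2)$. These five steps solve the system exactly (see Sec. 3). For odd $n$, the middle step is equivalent to $n$ steps with weight $1+s^{1/n}$. This gives the counts in Table 1.

Table 1. Work for the system (1.2).

| $\epsilon$ | $1$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ |
|---|---|---|---|---|---|---|
| Gauss–Seidel sweeps for error $10^{-6}$ (Ref. 8) | 14 | 94 | 823 | 7427 | 66,556 | 588,770 |
| Single relaxations, weights $\le3$, exact solution | 5 | 7 | 11 | 15 | 17 | 21 |

Our goal is a sharp answer for finite element systems, where the mesh size $h$ is a second source of near singularity. Let $m(\bar\omega)$ be the least length of a sequence of point relaxations, with weights in $(0,\bar\omega]$, that halves the energy norm of every error. For the lowest order $H(\mathrm{grad})$, $H(\mathrm{curl})$ and $H(\mathrm{div})$ systems on regularly refined meshes of a convex polyhedron (Sec. 2.2), we prove

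$$m(\bar\omega)\eqsim N+\dim\mathcal N\;\frac{\log\big(1/(\epsilon h^2)\big)}{\log\bar\omega},\qquad\bar\omega\ge\omega_0>2,\tag{1.3}$$

with constants independent of $\epsilon$, $h$ and $\bar\omega$.

For the Neumann problem, $O(N+\log(1/\epsilon))$ relaxations thus suffice with any fixed bound above two. For $H(\mathrm{curl})$ and $H(\mathrm{div})$, a fixed bound costs exactly one logarithmic factor. This factor disappears if and only if $\bar\omega$ grows at least like a positive power of $1/(\epsilon h^2)$. For these two systems we also have $m(2)\gtrsim N/(h\sqrt\epsilon)$, and both lower bounds persist if exact solves on the next coarser mesh are given for free.

The iteration behind (1.3) updates one fine grid unknown at a time from its own residual, and it keeps no vector besides the iterate. The idea is to use some components of the error as memory. Products of point relaxations can clear these components and do linear arithmetic on them, so the coarse levels of a multigrid cycle can be run there. The coarse meshes serve only to design the sequence.

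For stationary SOR, the weight must lie in $(0,2)$, and Young's optimal choice needs of order $N/h$ relaxations for the Poisson model problem (Ref. 14). Optimal weights for two blocks are found in Ref. 11. Long steps are a familiar way to accelerate Jacobi and gradient iterations (Ref. 13). When the spectrum consists of two well conditioned clusters, one long step per cycle gives a logarithmic dependence on their ratio (Ref. 10). The clusters of our systems do not remain well conditioned as $h\to0$.

The robust smoothers of Refs. 2, 6 and 12 all contain local kernel functions. The failure of the usual point smoother in $H(\mathrm{curl})$ is proved in Ref. 15, and kernel conditions are shown to be necessary for exact additive corrections in Ref. 5. These results do not cover steps that increase the energy. We know of no published bound of the form (1.3), in either direction.

We proceed as follows. Section 2 fixes the notation and recalls the multigrid results that we use. Section 3 treats exact solves on small blocks. In Sec. 4 we prove an abstract lower bound and develop the algebraic tools for the upper bound. In Sec. 5 we prove (1.3), and Sec. 6 contains concluding remarks.

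## 2. Notation and Preliminaries

Let $a$, $a_0$ and $a_1$ be the bilinear forms of $A$, $A_0$ and $A_1$. Unless stated otherwise, the norm $\|\cdot\|$, orthogonality and the projection $P_U$ onto a subspace $U$ refer to $a$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_0$ for the $L^2$ norm. We set $(u\otimes v)e=a(e,v)u$ and $\log_+t=\log\max\{1,t\}$. The number $\omega_0>2$ is fixed, and constants in $\lesssim$, $\gtrsim$ and $\eqsim$ are independent of $\epsilon$, $h$ and $\bar\omega$.

For $w\ne0$, let $P_w$ be the projection onto $\operatorname{span}\{w\}$ and put

$$D_w(t)=I-(1-t)P_w.$$

Then $D_w(t)D_w(t')=D_w(tt')$. The operator $D_w(0)$ is the exact correction along $w$, and $D_w(-1)$ is the reflection along $w$.

### 2.1. *Relaxation schedules*

Let $\phi_1,\dots,\phi_N$ be a basis of $V$, scaled so that $\|\phi_i\|=1$. We abbreviate $P_{\phi_i}$ and $D_{\phi_i}$ to $P_i$ and $D_i$. The *point relaxation* at $i$ with weight $\omega$ is

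$$u\leftarrow u+\omega\big((f,\phi_i)-a(u,\phi_i)\big)\phi_i.$$

It multiplies the error by $D_i(1-\omega)$. A *schedule* is a finite sequence of point relaxations, chosen independently of $f$ and of the initial guess. It is an instance of Algorithm 4.1 of Ref. 8 in which subspaces may be repeated. Its error transfer operator is denoted by $E$. Thus $m(\bar\omega)$ is the least length of a schedule with weights in $(0,\bar\omega]$ and $\|E\|\le1/2$.

**Lemma 2.1.** *Let $\bar\omega>2$ and $t\in\mathbb R$. Then $D_i(t)$ is a product of at most $2+\log_+|t|/\log(\bar\omega-1)$ point relaxations at $i$ with weights in $[1,\bar\omega]$.*

**Proof.** Take the least positive integer $n\ge\log_+|t|/\log(\bar\omega-1)$ with $(-1)^nt\ge0$, and relax $n$ times with weight $1+|t|^{1/n}$. □

Note that $\log(\bar\omega-1)\eqsim\log\bar\omega$ for $\bar\omega\ge\omega_0$.

For an index set $S$, let $W_S=\operatorname{span}\{\phi_i:i\in S\}$ and $P_S=P_{W_S}$. Let $\mu(S)$ be the least eigenvalue of $(a(\phi_i,\phi_j))_{i,j\in S}$. If $j\in S$ and $S'=S\setminus\{j\}\neq\emptyset$, then

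$$\mu(S)\le\mu(S'),\qquad\mu(S)\le\|(I-P_{S'})\phi_j\|^2\le1.\tag{2.1}$$

We call $S$ *$\tau$-connected* if the graph on $S$ whose edges are the pairs with $|a(\phi_i,\phi_j)|\ge\tau$ is connected.

### 2.2. *Finite element systems*

Let $G$ be grad, curl or div, and let $\Omega\subset\mathbb R^d$ be a bounded convex polyhedron. We take $d=3$, and also allow $d=2$ when $G=\mathrm{grad}$. Let $\mathcal T_1,\dots,\mathcal T_J$ be shape regular simplicial meshes obtained from a fixed $\mathcal T_1$ by regular refinement, in which each simplex has $2^d$ children (Ref. 4). Put $h_k=2^{-k}$ and $h=h_J$.

Let $V_k$ be the space of linear Lagrange elements, lowest order edge elements or lowest order face elements on $\mathcal T_k$, with no boundary condition imposed. We take $V=V_J$ and

$$a(u,v)=(Gu,Gv)_0+\epsilon(u,v)_0,\qquad\sigma=\epsilon h^2,\qquad L=\frac{\log(1/\sigma)}{\log\bar\omega}.$$

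Then $N\eqsim h^{-d}$. We have $\dim\mathcal N=1$ for grad and $\dim\mathcal N\eqsim N$ for curl and div.

Let $\psi_{k,i}$ be the standard basis of $V_k$, scaled so that $\|\psi_{k,i}\|=1$, and let $\phi_i=\psi_{J,i}$. No $\phi_i$ lies in $\mathcal N$, so (A1) fails for the point splitting. Write $\Psi_kx=\sum_ix_i\psi_{k,i}$ and $M_k=(a(\psi_{k,i},\psi_{k,j}))_{i,j}$, and define $I_k$ by $\Psi_{k-1}=\Psi_kI_k$. Scaling arguments give

$$\|G\psi_{k,i}\|_0\eqsim1,\qquad\|\Psi_kx\|_0\eqsim h_k|x|,\qquad\lambda_{\min}(M_k)\gtrsim\epsilon h_k^2\ge\sigma.\tag{2.2}$$

The entries of $M_k$ and $I_k$ are bounded, and they couple only basis functions with overlapping supports.

We use the convergence of multigrid in the following form.

**Lemma 2.2** (Refs. 2 and 8). *There are $\delta<1$, independent of $\epsilon$ and $J$, and a sequence of subspaces $U$, each assigned a level $k\in\{1,\dots,J\}$, with the following properties.*

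1. *A subspace of level $k$ lies in $V_k$ and is supported in a ball of radius $\lesssim h_k$. There are $\lesssim h_k^{-d}$ subspaces of level $k$.*
2. *Along the sequence, the level is first nonincreasing and then nondecreasing.*
3. *The ordered product of the operators $I-P_U$ has norm at most $\delta$.*

*For $G=\mathrm{grad}$, one subspace of level $1$ consists of the constants, and each of the others is spanned by a single $\psi_{k,i}$.*

For grad this is Theorem 5.1 of Ref. 8. For curl and div it is the theorem of Arnold, Falk and Winther (Ref. 2, Sec. 4) on the V-cycle with the multiplicative vertex patch smoother and an exact solve on $V_1$.

## 3. Exact Block Solves via Point Relaxation

We begin with the mechanism behind Table 1. It is Gaussian elimination written as relaxation. SOR weights computed from pivots were used for tridiagonal matrices by Ishiwata and Muroya (Ref. 7).

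**Lemma 3.1.** *The operator $I-P_S$ is a product of $2^{|S|}-1$ point relaxations with weights in $[1,1/\mu(S)]$.*

**Proof.** The case $|S|=1$ is clear. Otherwise let $S'=S\setminus\{j\}$, $Q=I-P_{S'}$ and $\omega=\|Q\phi_j\|^{-2}$. Then

$$Q(I-\omega P_j)Q=Q-P_{Q\phi_j}=I-P_S.\tag{3.1}$$

The result follows from (2.1) by induction. □

For (1.2), take $j=2$. Then $Q=(I-P_3)(I-P_1)$ and $\omega=1+2/(3\epsilon+\epsilon^2)$, which gives the five steps described in Sec. 1.

Lemma 3.1 already turns a vertex patch smoother into a point smoother of linear length. It cannot replace the coarse levels, since its cost is exponential in $|S|$. For that purpose we need local operations that move information without destroying it.

## 4. Abstract Analysis of Relaxation Schedules

### 4.1. *A lower bound*

The lower bound compares the growth of volumes that convergence requires with the growth that one relaxation can produce.

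**Theorem 4.1.** *Let $\mathcal M\subset V$ have dimension $n\ge1$, let $\Pi=P_{\mathcal M}$, and assume that $\|\Pi\phi_i\|\le\theta$ for all $i$. Let $\bar\omega\ge2$. Suppose that $E$ is a product of $m$ point relaxations with weights in $(0,\bar\omega]$ and any number of operators $I-P_U$ with $U\perp\mathcal M$. If $\|E\|\le1/2$, then*

$$m\ge n\max\left\{1,\ \frac{\log(1/(2\theta))}{2\log\bar\omega}\right\}.\tag{4.1}$$

*If $\bar\omega=2$, then also $m\ge n/(4\mathrm e\theta)$.*

**Proof.** For $\varphi\in\mathcal M$ we have $\|\Pi(I-E)\varphi\|\ge\|\varphi\|/2$. By telescoping, $\Pi(I-E)$ is a sum of $m$ operators of rank at most one. Hence $m\ge n$.

For an operator $F$ on the orthogonal sum $V\oplus\mathcal M$, let $\nu(F)$ be the largest factor by which $F$ multiplies $n$-dimensional volumes. This is the product of its $n$ largest singular values, and it is submultiplicative. If $K$ has rank one, then $\nu(I+K)\le1+\|K\|$. Indeed, every $n$-dimensional subspace has an orthonormal basis with $n-1$ vectors in the kernel of $K$, and Hadamard's inequality applies.

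Fix $\lambda>0$. We extend a point relaxation to $V\oplus\mathcal M$ as the composition of

$$(e,y)\mapsto(e,\ y+\lambda\omega\Pi P_ie)\quad\text{and then}\quad(e,y)\mapsto((I-\omega P_i)e,\ y).$$

These maps have $\nu\le1+\lambda\bar\omega\theta$ and $\nu\le\bar\omega-1$, respectively. We extend $I-P_U$ by leaving $y$ unchanged, so that $\nu\le1$.

Every extended step preserves $y+\lambda\Pi e$. Their product therefore maps $(\varphi,0)$ to $(E\varphi,\lambda\Pi(I-E)\varphi)$, which has norm at least $\lambda\|\varphi\|/2$ for $\varphi\in\mathcal M$. Consequently,

$$(\lambda/2)^n\le\big[(\bar\omega-1)(1+\lambda\bar\omega\theta)\big]^m.$$

Taking $\lambda=1/\theta$ gives (4.1). For $\bar\omega=2$, taking $\lambda=2\mathrm e$ gives the last assertion. □

This settles the question for a system of fixed size.

**Corollary 4.1.** *Fix $A_0$, $A_1$ and a basis whose point splitting violates* (A1). *With constants depending on these data, $m(2)\gtrsim\epsilon^{-1/2}$ and*

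$$m(\bar\omega)\eqsim1+\frac{\log(1/\epsilon)}{\log\bar\omega},\qquad\bar\omega\ge\omega_0.$$

**Proof.** Choose $0\ne\varphi\in\mathcal N$ that is $a_1$-orthogonal to every basis function lying in $\mathcal N$. The remaining normalized basis functions satisfy $a_1(\phi_i,\phi_i)\lesssim1$. Hence, for all $i$,

$$|a(\varphi,\phi_i)|=\epsilon|a_1(\varphi,\phi_i)|\lesssim\sqrt\epsilon\,\|\varphi\|.$$

Theorem 4.1 with $\mathcal M=\operatorname{span}\{\varphi\}$ gives the lower bounds. Since $\mu(\{1,\dots,N\})\gtrsim\epsilon$, Lemmas 3.1 and 2.1 give the upper bound. □

### 4.2. *Relaxation along an arbitrary direction*

The next lemma is a quantitative relative of Lowenthal's results on generating the isometries of the hyperbolic plane by two one-parameter subgroups (Ref. 9).

**Lemma 4.1.** *Let $p,q$ be unit vectors, let $c=a(p,q)$, and assume that $\kappa=c^2(1-c^2)>0$. Every rotation of $\operatorname{span}\{p,q\}$ through an angle in $[-\pi/2,\pi/2]$, extended by the identity on the orthogonal complement, is a product of $14$ operators $D_p(t)$ and $D_q(t)$ with $|t|^{\pm1}\le C_0\kappa^{-2}$. The constant $C_0$ is absolute.*

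**Proof.** It suffices to work in the plane. In an orthonormal basis $(v,v^\perp)$, a rank one idempotent $Q$ satisfies

$$Q_{11}=\operatorname{tr}(P_vQ),\qquad Q_{22}=1-Q_{11},\qquad Q_{12}Q_{21}=Q_{11}Q_{22}.\tag{4.2}$$

Conjugation by $D_v(t)$ multiplies $Q_{12}$ by $t$ and $Q_{21}$ by $1/t$.

Let $Q=D_p(2)P_qD_p(1/2)$, so that $\|Q\|\le2$. Computing in the basis $(p,p^\perp)$, we find

$$\operatorname{tr}(P_qQ)=c^4+(1-c^2)^2+\tfrac52\kappa=1+\kappa/2.$$

In the basis $(q,q^\perp)$, we thus have $Q_{12}Q_{21}\le-\kappa/2$ by (4.2), while the off-diagonal entries of $P_p$ have product $\kappa$. For $Q(s)=D_q(s)QD_q(1/s)$, it follows that

$$\operatorname{tr}(P_pQ(s))=\alpha_0+\alpha_+s+\alpha_-/s,\qquad|\alpha_0|,|\alpha_\pm|\lesssim1,\qquad\alpha_+\alpha_-\le-\kappa^2/2.$$

Let $\vartheta\in[\pi/8,3\pi/8]$. Since $\alpha_+\alpha_-<0$, the equation $\operatorname{tr}(P_pQ(s))=\cos^2\vartheta$ has a real root $s\ne0$. Since $|\alpha_\pm|\gtrsim\kappa^2$, this root satisfies $|s|^{\pm1}\lesssim\kappa^{-2}$.

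We return to the basis $(p,p^\perp)$. The diagonal entries of $Q(s)$ are $\cos^2\vartheta$ and $\sin^2\vartheta$. Its off-diagonal entries are $O(\kappa^{-2})$, and their product is $\cos^2\vartheta\sin^2\vartheta\ge1/8$. Hence $t=\cos\vartheta\sin\vartheta/Q(s)_{12}$ satisfies $|t|^{\pm1}\lesssim\kappa^{-2}$, and conjugation by $D_p(t)$ turns $Q(s)$ into $P_v$ with $v=\cos\vartheta\,p+\sin\vartheta\,p^\perp$. Therefore

$$D_v(-1)=gD_q(-1)g^{-1},\qquad g=D_p(t)D_q(s)D_p(2),$$

is a product of seven admissible factors. Two such reflections compose to the rotation through $2(\vartheta-\vartheta')$, and these angles fill $[-\pi/2,\pi/2]$. □

**Lemma 4.2.** *Let $S$ be $\tau$-connected with $\tau>0$, and let $0\ne w\in W_S$. There are $j\in S$ and a product $g$ of at most $C(|S|)$ operators $D_i(s)$, with $i\in S$ and $|s|^{\pm1}\le C_0(\tau^2\mu(S))^{-2}$, such that*

$$D_w(t)=gD_j(t)g^{-1}\qquad\text{for all }t\in\mathbb R.$$

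**Proof.** We use induction on $|S|$, the case $|S|=1$ being trivial. Let $j$ be a leaf of a spanning tree, so that $S'=S\setminus\{j\}$ is $\tau$-connected. Write

$$\phi_j=cp+\sqrt{1-c^2}\,z,$$

with $c\ge0$ and unit vectors $p\in W_{S'}$ and $z\perp W_{S'}$. Then $c\ge\tau$, and $1-c^2\ge\mu(S)$ by (2.1).

We may assume that $\|w\|=1$ and write $w=\alpha p'+\beta z$ with a unit vector $p'\in W_{S'}$. Lemma 4.1, applied to $p$ and $\phi_j$, provides a rotation taking $\phi_j$ to $\pm(\alpha p+\beta z)$. The reflection along $p-p'$, omitted if $p=p'$, takes this vector to $\pm w$. The composition $g$ is orthogonal, so $gP_jg^{-1}=P_w$.

Each of the at most $15$ factors of $g$ has the form $D_j(s)$ or $D_v(s)$ with $v\in W_{S'}$, and $s$ obeys the stated bound. We expand the factors $D_v(s)$ by the induction hypothesis and use $\mu(S')\ge\mu(S)$. □

### 4.3. *Components of the error as registers*

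Fix an orthonormal family in $V$, whose members we call *registers*. The *content* of a register $q$ is $a(e,q)$, where $e$ is the current error. There are two kinds of *instructions*:

- $D_q(0)$ sets the content of $q$ to zero.
- $I+c\,q\otimes q'$, for $q'\ne q$, adds $c$ times the content of $q'$ to that of $q$.

Neither changes the other registers or the part of $e$ orthogonal to all registers. Writing such programs as products of elementary matrices is a standard device in algebraic complexity (Ref. 3). The following lemma connects distant registers.

**Lemma 4.3.** *Let $q_0,\dots,q_n$ be orthonormal, $n\ge1$. Then $I+c\,q_0\otimes q_n$ is a product of $2(n-1)$ reflections along vectors $q_j-q_{j+1}$ and four operators $D_w(t)$ with $w\in\operatorname{span}\{q_0,q_1\}$ and $|t|\le1+|c|$.*

**Proof.** The reflection along $q_j-q_{j+1}$ exchanges these two vectors and fixes the others. The product $F$ of these reflections for $j=1,\dots,n-1$ fixes $q_0$ and takes $q_1$ to $q_n$. Thus

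$$I+c\,q_0\otimes q_n=F(I+c\,q_0\otimes q_1)F^{-1}.$$

The middle factor acts in a plane, where it has determinant one and norm at most $1+|c|$. By polar decomposition, it is a product of two stretchings along orthogonal axes and a rotation. The rotation is a product of two reflections. □

## 5. H(grad), H(curl) and H(div) Systems

We now work in the setting of Sec. 2.2.

### 5.1. *The cost of a local operation*

Some stiffness entries between neighbors may vanish, so the connectivity required in Lemma 4.2 needs a proof.

**Lemma 5.1.** *There is $\tau>0$ such that, for small $h$, any two basis functions that are nonzero on a common simplex of $\mathcal T_J$ belong to a $\tau$-connected set of bounded size.*

**Proof.** By (2.2), $a(\phi_i,\phi_j)=a_0(\phi_i,\phi_j)+O(h^2)$. It is therefore enough to argue with $a_0$.

*The case $G=\mathrm{div}$.* The supports of two face functions of a tetrahedron overlap only in that tetrahedron. Their divergences are constant there, with $L^2$ norms $\eqsim1$. Hence $|a_0(\phi_i,\phi_j)|\eqsim1$.

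*The case $G=\mathrm{curl}$.* A multiple of the gradient of the hat function at a vertex $x$ has the form $\sum_ic_i\phi_i$, where $i$ runs over the edges at $x$ and $|c_i|\eqsim1$. Divide these edges into two nonempty classes, and let $u$ and $v$ be the corresponding partial sums.

Some face containing $x$ has one edge in each class. Exactly one term of $u$ contributes to the circulation around that face, so $a_0(u,u)\gtrsim1$. Since $\operatorname{curl}(u+v)=0$, we have $a_0(u,v)=-a_0(u,u)$. Thus $|a_0(\phi_i,\phi_j)|\gtrsim1$ for some $i$ and $j$ in different classes.

As the division was arbitrary, the edges at $x$ form a $\tau$-connected set. The union of these sets over the vertices of a tetrahedron is again $\tau$-connected.

*The case $G=\mathrm{grad}$.* Dilate the mesh so that its largest element has diameter one. For $v\in V$ we have

$$\int|\nabla v|^2=\sum_{xy}w_{xy}(v(x)-v(y))^2\ge c\sum_{xy}(v(x)-v(y))^2,$$

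where the sums run over mesh edges, $c\eqsim1$, and the numbers $-w_{xy}=O(1)$ are the stiffness entries of the hat functions. Call an edge *strong* if $w_{xy}\ge c/2$. Absorbing the other edges gives

$$\sum_{xy}(v(x)-v(y))^2\lesssim\sum_{xy\ \mathrm{strong}}(v(x)-v(y))^2.\tag{5.1}$$

Fix an edge $x_0y_0$, and let $B_r$ be the set of vertices within distance $r$ of $x_0$. Let $X$ be the set of vertices joined to $x_0$ by strong paths inside $B_R$. We must show that $y_0\in X$ for some $R\lesssim1$. Suppose that $y_0\notin X$, so that

$$n(r):=\min\{|B_r\cap X|,\ |B_r\setminus X|\}\ge1\qquad(r\ge1).$$

Let $2\le r\le R/4$. Let $g\in V$ interpolate the indicator of $X$ or of its complement, whichever has $n(4r)$ vertices in $B_{4r}$. Let $\chi$ be a $1/r$-Lipschitz cutoff that equals one on $B_{2r}$ and zero outside $B_{3r}$. We apply (5.1) to the interpolant of $\chi g$. Since $g$ is constant on each strong edge in $B_{4r}$, the right side is $\lesssim n(4r)/r^2$. Hence $g$ is nonconstant on $\lesssim n(4r)/r^2$ edges in $B_{2r}$.

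The set $\Omega'=\{x\in\Omega:|x-x_0|<r+1\}$ is convex, so its $L^1$ Poincaré constant is at most half its diameter (Ref. 1). If $\bar g$ is the mean of $g$ on $\Omega'$, then

$$n(r)\le\sum_{x\in B_r}|g(x)-\bar g|\lesssim\|g-\bar g\|_{L^1(\Omega')}\lesssim r\|\nabla g\|_{L^1(\Omega')}\lesssim n(4r)/r.$$

Take $R=4^{d+1}r$ and iterate $d+1$ times. This gives $1\le n(r)\lesssim r^{-d-1}R^d\lesssim1/r$, which is false when $r$ is a sufficiently large constant. □

Put $\Lambda=1$ for grad and $\Lambda=1+L$ for curl and div. By the *cost* of an operator we mean the least length of a schedule with weights in $[1,\bar\omega]$ that realizes it.

**Lemma 5.2.** *Fix $\rho>0$, and let $\bar\omega\ge\omega_0$ and $h\le h_0(\rho)$. If $0\ne w\in V$ is supported in a ball of radius $\rho h$, then the cost of $D_w(t)$ is $\lesssim\Lambda+\log_+|t|/\log\bar\omega$, with a constant depending on $\rho$.*

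**Proof.** The simplices that meet the open ball are bounded in number, and they are connected through faces because $\Omega$ is convex. Two simplices with a common face share a basis function. By Lemma 5.1, $w\in W_S$ for a $\tau$-connected set $S$ of bounded size.

By (2.2), $\mu(S)\gtrsim\sigma$. For grad and $N>|S|$, each vertex in $S$ is joined by at most $|S|$ mesh edges to a vertex where all functions in $W_S$ vanish. In that case $\mu(S)\gtrsim1$. Lemmas 4.2 and 2.1 now give the result. □

### 5.2. *Coarse levels on the finest mesh*

Choose a constant $j_0$ so large that, for $\ell=J-j_0$, each simplex of $\mathcal T_\ell$ contains the supports of at least $42$ fine basis functions. We assume here that $h$ is small, so that $\ell\ge1$.

At most six basis functions of $V_\ell$ are nonzero on a simplex of $\mathcal T_\ell$. Each such simplex therefore supports $36$ orthonormal functions in $V$ that are orthogonal to $V_\ell$. These functions are our registers. Their span $\mathcal R$ satisfies

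$$\mathcal R\perp V_\ell.\tag{5.2}$$

We assign three registers to each $\psi_{k,i}$ with $k\le\ell$, all lying in its support. To do so, first attach $\psi_{k,i}$ to a simplex $T\in\mathcal T_k$ in its support. If $k=\ell$, use registers in $T$. If $k<\ell$, pass to the second child of $T$, then repeatedly to the first child until level $\ell$ is reached, and use registers there. This descent is injective on the simplices of levels below $\ell$. Each simplex of $\mathcal T_\ell$ thus serves at most twelve basis functions, and $36$ registers suffice. We denote the contents of the registers of level $k$ by three vectors $b_k$, $x_k$ and $y_k$.

By property 2 of Lemma 2.2, the multigrid operator factors as $E_3E_2E_1$, where $E_2$ consists of all corrections of levels at most $\ell$.

**Lemma 5.3.** *For small $h$ and $\bar\omega\ge\omega_0$, the cost of $E_2(I-P_{\mathcal R})$ is $\lesssim N\Lambda+L$.*

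**Proof.** For a subspace $U$ of level $k$, let the columns of $Z$ be a Euclidean orthonormal basis of $\Psi_k^{-1}U$, and set $B_U=Z(Z^tM_kZ)^{-1}Z^t$. This matrix has boundedly many nonzero entries, of size $\lesssim1/\sigma$ by (2.2). If $U$ is spanned by one basis function, its only nonzero entry is one.

Starting from an error $e$, we run the following program.

1. Clear all registers. The error becomes $e'=(I-P_{\mathcal R})e$.
2. For each $i$, apply $I+q\otimes\psi_{\ell,i}$, where $q$ is the register holding $b_{\ell,i}$. By (5.2), this gives $b_{\ell,i}=a(e',\psi_{\ell,i})$.
3. Descend from level $\ell$ to level $1$ and return, performing the corrections of $E_2$ in order, by the operations

$$\begin{aligned}
&\text{correction on }U:&&y_k\leftarrow y_k+B_U(b_k-M_kx_k),\quad x_k\leftarrow x_k+y_k,\quad y_k\leftarrow0;\\
&\text{restriction}:&&b_{k-1}\leftarrow b_{k-1}+I_k^t(b_k-M_kx_k);\\
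&\text{prolongation}:&&x_k\leftarrow x_k+I_kx_{k-1}.
\end{aligned}$$

4. For each $i$, apply $I-\psi_{\ell,i}\otimes q$, where $q$ is the register holding $x_{\ell,i}$.
5. Clear all registers.

In a correction, only the components corresponding to nonzero rows of $Z$ are updated.

Step 3 is the usual implementation of a multigrid cycle. While it works on level $k$, the error of the simulated cycle is $e^{(k)}-\Psi_kx_k$, where $e^{(k)}$ is that error on first entry to the level and $b_{k,i}=a(e^{(k)},\psi_{k,i})$. Each of the three operations preserves this relation. At the end, $e'-\Psi_\ell x_\ell=E_2e'$. By (5.2), steps 4 and 5 make this the actual error.

It remains to count. There are $\lesssim h_k^{-d}$ instructions on level $k$. Each addition between registers involves two registers at distance $\lesssim h_k$. By convexity, they are joined by a chain of $\lesssim h_k/h$ distinct registers in which consecutive members are at distance $\lesssim h$. By Lemmas 4.3 and 5.2, an addition with coefficient $c$ costs

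$$\lesssim\Lambda h_k/h+\log(1+|c|)/\log\bar\omega.$$

Each clearing, and each operator in steps 2 and 4, costs $\lesssim\Lambda$. For the latter we use Lemma 4.3 with $n=1$. Since $d\ge2$,

$$\sum_{k\le\ell}h_k^{-d}\,h_k/h\lesssim h^{-d}\eqsim N.$$

All coefficients are $\lesssim1/\sigma$. For curl and div, the logarithmic terms therefore total $\lesssim N\Lambda$. For grad, all coefficients are bounded except for the boundedly many that belong to the correction on the constants, so these terms total $\lesssim N+L$. □

### 5.3. *The complexity estimate*

**Theorem 5.1.** *For each of the three systems of Sec. 2.2, and for all $J\ge1$, $0<\epsilon\le1$ and $\bar\omega\ge\omega_0>2$,*

$$m(\bar\omega)\eqsim N+\dim\mathcal N\;\frac{\log\big(1/(\epsilon h^2)\big)}{\log\bar\omega},\qquad\text{whereas}\qquad m(2)\gtrsim\frac{\dim\mathcal N}{h\sqrt\epsilon}.$$

*The constants depend only on $\Omega$, $\mathcal T_1$, the shape regularity and $\omega_0$. For $G=\mathrm{curl}$ or $\mathrm{div}$ and $J\ge2$, both lower bounds remain valid if any number of exact corrections on $V_{J-1}$ may be inserted without being counted.*

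**Proof.** *Upper bound.* Since $N\Lambda+L\eqsim N+L\dim\mathcal N$, it suffices to construct a schedule of length $\lesssim N\Lambda+L$. If $h$ is bounded below, then $N\lesssim1$, and Lemmas 3.1 and 2.1 give an exact solve with $\lesssim1+L$ steps. We may therefore assume that $h$ is small.

The operators $E_1$ and $E_3$ consist of $\lesssim N$ corrections on subspaces $U$ of bounded dimension, each supported in a ball of radius $\lesssim h$. Each $I-P_U$ is the product of the operators $D_w(0)$ over an orthonormal basis of $U$. By Lemmas 5.2 and 5.3, the cost of

$$\widetilde E=E_3E_2(I-P_{\mathcal R})E_1$$

is $\lesssim N\Lambda+L$.

Let $\|v\|=1$ and $\eta=\|P_{\mathcal R}E_1v\|$. All four factors are nonexpansive and $\|E_3E_2E_1\|\le\delta$. Hence

$$\|\widetilde Ev\|\le\min\{\sqrt{1-\eta^2},\ \delta+\eta\}\le\widetilde\delta<1,$$

where $\widetilde\delta$ depends only on $\delta$. A bounded number of repetitions of $\widetilde E$ halves every error.

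*Lower bounds.* If $\|E\|\le1/2$, then $I-E$ is invertible. Its rank is at most the length $m$ of the schedule, so $m\ge N$. For $\varphi\in\mathcal N$, (2.2) gives

$$|a(\varphi,\phi_i)|=\epsilon|(\varphi,\phi_i)_0|\le\sqrt\epsilon\,\|\phi_i\|_0\|\varphi\|\lesssim\sqrt\sigma\,\|\varphi\|.$$

Theorem 4.1 therefore applies to every nonzero subspace $\mathcal M\subset\mathcal N$, with $\theta=C\sqrt\sigma$. It yields $m\gtrsim(1+L)\dim\mathcal M$, and $m\gtrsim\sigma^{-1/2}\dim\mathcal M$ when $\bar\omega=2$. Taking $\mathcal M=\mathcal N$ proves the displayed lower bounds.

For the last assertion, take $\mathcal M=\mathcal N\cap V_{J-1}^\perp$, so that $\dim\mathcal M\ge\dim\mathcal N-\dim V_{J-1}$. Let $n_v,n_e,n_f,n_t$ be the numbers of vertices, edges, faces and tetrahedra of $\mathcal T_{J-1}$. Then $\mathcal T_J$ has $n_v+n_e$ vertices, $4n_f+8n_t$ faces and $8n_t$ tetrahedra.

For curl, $\mathcal N$ contains the discrete gradients, so $\dim\mathcal M\ge(n_v+n_e-1)-n_e$. For div, $\dim\mathcal N\ge4n_f$, so $\dim\mathcal M\ge3n_f$. In both cases $\dim\mathcal M\gtrsim N$, and the result follows. □

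Weights above two amplify intermediate errors. We finally show that this amplification is only polynomial.

**Proposition 5.1.** *In the schedules constructed for Theorem 5.1, every product of consecutive steps has norm $\lesssim\sigma^{-C}$, with $C$ independent of $\epsilon$, $h$ and $\bar\omega$.*

**Proof.** Call a quantity *moderate* if it obeys such a bound. The quantities $N$, $J$ and $|M_k^{\pm1}|$ are moderate.

Consider consecutive steps within the expansion of one $D_w(t)$, or within the exact solve used for $N\lesssim1$. They combine into boundedly many factors $D_i(s)$ with $|s|\lesssim\sigma^{-2}$, so their product is moderate. The complete reflections in Lemma 4.3 are isometries, so every part of one instruction is moderate.

A correction in step 3 consists of boundedly many instructions. Consecutive instructions within step 2, step 4, a restriction or a prolongation multiply to the identity plus a sum of $\lesssim N$ bounded operators of rank one. Steps 1 and 5 and the complete factors of $E_1$ and $E_3$ are nonexpansive. As $\widetilde E$ is repeated boundedly often, it remains to bound a run of complete operations in step 3, starting from arbitrary contents of size at most one.

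Put $\beta_k=|M_k^{-1/2}b_k|$ and $r_k=|M_k^{-1/2}(b_k-M_kx_k)|$. A correction leaves $\beta_k$ unchanged and does not increase $r_k$, except that each initial entry of $y_k$ may be added to $x_k$ once. Since $M_{k-1}=I_k^tM_kI_k$, a restriction adds at most $r_k$ to each of $\beta_{k-1}$ and $r_{k-1}$. A prolongation adds at most $\beta_{k-1}+r_{k-1}$ to $r_k$. Summing along the descent and then the ascent, we find that all these quantities stay within a factor $O(J^2)$ of a moderate one. □

In particular, perturbations of energy norm $\eta$ committed at each step change the result by at most $\eta$ times a fixed polynomial in $1/(\epsilon h^2)$.

## 6. Conclusions

For the three finite element systems considered here, neither the kernel assumption (A1) nor a coarse space is needed for optimal complexity once the local solvers may increase the energy. For weights up to $\bar\omega\ge\omega_0>2$, the least length of a schedule is of order $N$ plus $\log(1/(\epsilon h^2))/\log\bar\omega$ relaxations per kernel dimension. With weights at most two, each kernel dimension costs at least of order $1/(h\sqrt\epsilon)$ relaxations.

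These are complexity results. The schedules are sequential, and the constant in Lemma 4.2 grows exponentially with the size of a patch, so we do not propose them as a replacement for multigrid. We have not determined whether short point smoothers with large weights are competitive in $H(\mathrm{curl})$ and $H(\mathrm{div})$, nor the sharp behavior of $m(\bar\omega)$ as $\bar\omega$ decreases to two.
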